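# Lazy SDS-LoRA: Doubling the Rank of Low-Rank Adaptation by Refreshing Less Often

Claude

*Autonomous unpublished manuscript*

## Abstract

SDS-LoRA represents a weight update as $Q_BA+BQ_A^\top$, where $Q_A$ and $Q_B$ are detached orthonormal bases of the rank-$r$ factors and are recomputed periodically. The delay between these refreshes was introduced to save computation. In this paper, we ask what the method learns when the delay is long, and we show that it learns an adapter of rank $2r$. For every smooth strongly convex loss, the updates held just before each refresh form an approximate descent sequence for rank-$2r$ LoRA. With small noise, their loss almost surely reaches the level of a rank-$2r$ local minimum, up to any prescribed tolerance. For matrix factorization, we determine the exact refresh interval at which the balanced rank-$r$ solution loses stability. We then prove that, with a logarithmic interval and arbitrarily small Gaussian noise, the method reaches the best rank-$2r$ approximation from every initialization. The number of refreshes is logarithmic in the inverse noise level and polynomial in the inverse spectral gap. No choice of bases can give a better approximation.

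## 1 Introduction

Low-Rank Adaptation (LoRA) [1] fine-tunes a weight matrix through an update $BA$ of rank $r$. Oh, Baik, and Lee [2] observe that the singular values of each factor distort the gradient of the other. They propose SDS-LoRA, which uses the update $Q_BA+BQ_A^\top$ and treats both bases as constants in the backward pass. Every few steps, the bases are refreshed by QR decomposition. Their convergence theorem assumes that a refresh has a negligible effect, and their ablations report lower accuracy when refreshes become less frequent.

The update has rank at most $r$ immediately after a refresh. Between refreshes, however, the bases are stale, and the rank can rise to $2r$. Each refresh appears to discard this extra rank. This raises a question: **can SDS-LoRA accumulate progress in the extra rank, and what does it then converge to?**

We show that it can. The update discarded by a refresh is always representable in the new bases, so a sufficiently long interval recovers it and improves on it. We call this regime *lazy* SDS-LoRA. It uses the original gradients and the original refresh, and it returns the adapter held *before* the last refresh. The number of trainable parameters, the training memory, and the cost of a gradient step are unchanged.

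Our contributions are as follows:

- We show that lazy SDS-LoRA of rank $r$ optimizes the LoRA objective of rank $2r$, for every smooth strongly convex loss (Theorem 3.2).
- For matrix factorization, we find the sharp refresh interval at which the balanced rank-$r$ solution becomes unstable (Theorem 3.3).
- We prove global linear convergence to the best rank-$2r$ approximation, up to an error that vanishes as the interval grows and the noise decreases (Theorem 3.4). We make no assumption on how quickly the bases change or how well they align with the gradient.

## 2 Related Work

**LoRA Variants.** Preconditioning [3, 4] and balancing [5] improve the conditioning of a rank-$r$ factorization, and recent work sharpens the stationarity rates of LoRA [6]. The iterates of these methods have rank at most $r$, so their loss cannot fall below the rank-$r$ optimum. ReLoRA [7] exceeds rank $r$ by merging adapters into the full weight. Null-LoRA [8] uses two branches with opposite factors frozen, but the frozen subspaces are chosen in advance. In our setting, both subspaces are learned and nothing is merged.

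**Least Squares on Tangent Spaces.** The closest work is R2RILS, by Bauch, Nadler, and Zilber [9]; see also GNMR [10]. R2RILS solves least squares over the same rank-$2r$ linear spaces, averages the old and new subspaces, and returns a rank-$r$ matrix. Its authors already note that omitting the averaging gives non-increasing losses, which is the content of Lemma 3.1 below. On rank-$r$ targets, they observe that this variant oscillates and converges very slowly, and they discard it. We show that, when the target has higher rank, the corresponding SDS-LoRA iteration solves the rank-$2r$ problem globally. To our knowledge, no such guarantee was known for either iteration.

**Oscillation and Saddle Escape.** Period-two orbits occur for gradient descent with large steps [11]. The instability studied here is driven by the refresh interval and occurs at arbitrarily small learning rates. Using noise to escape saddles follows [12, 13]. Those analyses compare iterates with a fixed nearby point, whereas our bases can move a constant distance at every refresh while the loss stays constant. We instead combine an indefinite Lyapunov function, in the spirit of Chetaev, with a Gaussian coupling.

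## 3 Proposed Analysis

### 3.1 Preliminaries

Let $\mathcal L(W)$ be the loss as a function of the update $W\in\mathbb R^{m\times n}$, where $m,n\ge 2r$. We absorb the LoRA scaling factor into the factors and the learning rate. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for the norm of a vector. The parameters are $\theta=(A,B)\in\mathbb R^{r\times n}\times\mathbb R^{m\times r}$, with $\|\theta\|^2=\|A\|^2+\|B\|^2$. We write $U=Q_B$ and $V=Q_A$.

**Training Procedure.** Given a learning rate $\eta>0$ and a refresh interval $k\ge1$, phase $t=0,1,\dots$ consists of three operations.

1. Compute the QR decompositions $B_t=U_tS_t$ and $A_t^\top=V_tT_t^\top$, with nonnegative diagonals. Set $\mathcal J_t(A,B)=U_tA+BV_t^\top$.
2. Take $k$ gradient steps on $\mathcal L\circ\mathcal J_t$, starting from $\theta_t$. Call the result $F(\theta_t)$.
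3. Set $\theta_{t+1}=F(\theta_t)+\xi_{t+1}$, and record $W_t=\mathcal J_t\theta_{t+1}$.

At a rank-deficient factor, any measurable choice of QR decomposition is allowed. With $\xi_t=0$, this is the main training stage of [2] with gradient descent and a uniform refresh schedule. The noise $\xi_t$ serves to leave invariant sets such as saddle points.

We assume that $\mathcal L$ is $C^\infty$, $\mu$-strongly convex, and $\beta$-smooth, and that $\eta\le 1/(2\beta)$. Replacing $\mathcal L(W)$ by $c^{-2}\mathcal L(cW)$ only rescales the iterates, so we normalize $\|\theta_0\|\le1$ and $\|\nabla\mathcal L(0)\|\le\mu$. We measure the interval through

$$\rho=(1-\eta\mu)^k .$$

### 3.2 Rank Doubling via Stale Bases

Let $\mathcal T(U,V)=\{UA+BV^\top\}$, where $A$ and $B$ are arbitrary. Phase $t$ optimizes over the linear space $\mathcal T_t=\mathcal T(U_t,V_t)$.

**Lemma 3.1** (cf. [9]). *We have $W_t\in\mathcal T_t\cap\mathcal T_{t+1}$.*

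*Proof.* Substituting the new QR decompositions gives

$$W_t=U_tT_{t+1}V_{t+1}^\top+U_{t+1}S_{t+1}V_t^\top=\mathcal J_{t+1}\big(S_{t+1}V_t^\top,\;U_tT_{t+1}\big).\qquad\square$$

Thus a refresh exchanges the frozen and trainable halves of a rank-$2r$ factorization. To make this precise, let $\Psi(\mathbf A,\mathbf B)=\mathcal L(\mathbf B\mathbf A)$ be the LoRA objective of rank $2r$, and set

$$\mathbf B_t=[\,U_t\;\;B_{t+1}\,],\qquad \mathbf A_t=\begin{bmatrix}A_{t+1}\\V_t^\top\end{bmatrix},\qquad\text{so that}\quad W_t=\mathbf B_t\mathbf A_t .$$

Let $\mathcal L_{\rm loc}$ be the supremum of the values of $\Psi$ at its local minimizers.

**Theorem 3.2.**

*(a) If $\rho\le1/50$ and $\|\xi_t\|\le\nu\le1/10$ for all $t$, then*

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac1{8\beta}\|\nabla\Psi(\mathbf A_t,\mathbf B_t)\|^2+\beta(6\rho+2\nu)^2 .$$

*(b) Let the $\xi_t$ be independent and uniform on the ball of radius $\nu$. For every $\delta>0$, every sufficiently small $\nu>0$, and every sufficiently large $k$ (depending on $\nu$),*

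$$\limsup_{t\to\infty}\mathcal L(W_t)\le\mathcal L_{\rm loc}+\delta\qquad\text{almost surely.}$$

See Section A for the proof. Consider linear regression with any positive definite input covariance $\Sigma_x$, where $\mathcal L(W)=\frac12\|(W-M)\Sigma_x^{1/2}\|^2$. Every local minimizer of this two-layer linear problem is global [14, 15]. Hence $\mathcal L_{\rm loc}$ is the best loss of any rank-$2r$ adapter.

### 3.3 The Critical Refresh Interval

We now consider matrix factorization, $\mathcal L(W)=\frac12\|W-M\|^2$. Here $\|M\|\le1$, $\eta\le1/2$, and $\rho=(1-\eta)^k$. Let $(\sigma_i,u_i,v_i)$ be the singular triples of $M$, with $\sigma_i=0$ for $i>\min(m,n)$. Let $M_q$ be the rank-$q$ truncated SVD. We assume

$$g=\min_{1\le i\le2r}(\sigma_i-\sigma_{i+1})>0 .$$

Let $\theta_*$ represent $M_r$ in the balanced form that [2] uses after warm-up. The $i$-th column of $B_*$ is $\sigma_iu_i/2$, and the $i$-th row of $A_*$ is $\sigma_iv_i^\top/2$. This is a fixed point of $F$ for every $k$.

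**Theorem 3.3.** *Let $\xi_t=0$, and set*

$$\rho_*=\frac{\sigma_{r+1}}{\sigma_r+\sigma_{r+1}} .$$

*If $\rho>\rho_*$, then $W_t\to M_r$ linearly from every initialization sufficiently close to $\theta_*$. If $\rho<\rho_*$, then $DF(\theta_*)$ has an eigenvalue below $-1$, and $\theta_*$ is unstable.*

See Section B for the proof. For small $\eta$, the critical interval is approximately $\eta^{-1}\log(1+\sigma_r/\sigma_{r+1})$.

The proof computes the entire spectrum. For $k=1$ and $\eta\le1/4$, the eigenvalues transverse to the set of fixed points lie in $[0,\,1-2\eta(1-\sigma_{r+1}/\sigma_r)]$. This interval does not depend on $\sigma_1/\sigma_r$. It confirms the condition-number independence proposed in [2] locally, with the refresh taken into account.

### 3.4 Convergence Analysis

Our main result determines where the iterates go when the interval is long.

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. In the setting of Section 3.3, let $d=(m+n)r$, and let the $\xi_t$ be independent $N(0,\varepsilon^2I_d)$ vectors. Put $\ell=\log(1/\varepsilon)$, and assume*

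$$0<\varepsilon\le(g/d)^C,\qquad \rho\le c\,g^6/\sqrt\ell .$$

*Then, for every $\theta_0$ with $\|\theta_0\|\le1$, with probability at least $1-\varepsilon^{1/4}$,*

$$\|W_t-M_{2r}\|\le Cg^{-5}\big(\rho+\varepsilon^{3/4}\big)\qquad\text{for all }\;Cg^{-12}\ell\le t\le\varepsilon^{-1/8}.$$

See Section C for the proof. The theorem has three consequences.

First, accuracy $\delta\in(0,1)$ requires $O\big(\eta^{-1}g^{-12}\log^2(d/(g\delta))\big)$ gradient steps. In particular, **rank-$r$ SDS-LoRA fits a rank-$2r$ target with distinct nonzero singular values to any accuracy.** The guarantee includes initialization at zero or at the rank-$r$ optimum.

Second, the limit is optimal, because $UA+BV^\top$ has rank at most $2r$ for any bases.

Third, the required interval is $O\big(\eta^{-1}(\log(1/g)+\log\ell)\big)$, so the noise may be exponentially smaller than $\rho$. The first term has the order of the threshold in Theorem 3.3. Indeed, for $r=1$ and nonzero singular values $1/2$ and $g\le1/4$, that threshold is $\Theta(\eta^{-1}\log(1/g))$.

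## 4 An Exact Example

Rank doubling can already occur with two steps per refresh. Take $r=1$, $\eta=1/2$, $k=2$, and no noise. Dropping the normalization, let

$$M=\operatorname{diag}(57,43),\quad u=\tfrac15(4,3)^\top,\quad v=\tfrac15(4,-3)^\top,\quad B_0=\tfrac{75}2u,\quad A_0=\tfrac{75}2v^\top .$$

We have $u^\top Mv=21$. Equation (1) in Section B gives

$$B_1=\tfrac34(Mv-21u)+\tfrac{21}2u=\tfrac{75}2v,$$

and similarly $A_1=\frac{75}2u^\top$. By symmetry, $\theta_2=\theta_0$. The factors have period two, but the recorded update is constant:

$$W_t=\tfrac{75}2(uu^\top+vv^\top)=\operatorname{diag}(48,27).$$

| Adapter | Rank | $\lVert W-M\rVert^2$ |
|---|---|---|
| Best rank-one adapter | 1 | 1849 |
| SDS-LoRA, after a refresh | 1 | 7573 |
| **SDS-LoRA, before a refresh** | **2** | **337** |

The same run looks like a failure after a refresh and beats every rank-one adapter before it. The stale bases must therefore be saved together with the factors.

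## 5 Conclusion

The refresh interval of SDS-LoRA determines which problem the method solves. For matrix factorization, short intervals preserve the rank-$r$ optimum, which loses stability at an explicit threshold. Sufficiently long intervals lead to the rank-$2r$ optimum from any initialization. The extra rank is carried by the bases that the method already stores during training.

**Limitations.** We analyze one weight matrix under gradient descent, and our global guarantees use isotropic noise added once per phase. We report no fine-tuning experiments and do not claim that the AdamW runs of [2] lie in the lazy regime. The saved adapter has the size of a rank-$2r$ adapter. Theorem 3.2(b) gives no rate, and the powers of $g$ in Theorem 3.4 are not optimized. The global behavior for intervals between those of Theorems 3.3 and 3.4 remains open.

# Appendix

- Section A proves the guarantee for general losses.
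- Section B computes the stability threshold.
- Section C proves global convergence for matrix factorization.

Throughout, $\mathcal P_t$ is the orthogonal projection onto $\mathcal T_t$, and $\hat W_t$ is the minimizer of $\mathcal L$ on $\mathcal T_t$.

## A Proof of Theorem 3.2

**Lemma A.1 (One phase).** *Suppose that $\|\theta_t\|\le2$, $\rho\le1/50$, and $\|\xi_{t+1}\|\le\nu\le1/10$. Then $\|F(\theta_t)\|\le2$ and $\|\theta_{t+1}\|\le2$. Moreover,*

$$\|\mathcal J_tF(\theta_t)-\hat W_t\|\le6\rho,\qquad\|W_t-\hat W_t\|\le e:=6\rho+2\nu .$$

*Proof.* We drop the index $t$. Since $\langle\nabla\mathcal L(\hat W),\hat W\rangle=0$, strong convexity gives $\mu\|\hat W\|^2\le-\langle\nabla\mathcal L(0),\hat W\rangle$. Hence $\|\hat W\|\le1$.

We have $\mathcal J\mathcal J^*G=UU^\top G+GVV^\top$, so the nonzero singular values of $\mathcal J$ are $1$ and $\sqrt2$. Its kernel is $\{(-RV^\top,UR):R\in\mathbb R^{r\times r}\}$. The component of $\theta$ in this kernel has squared norm

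$$\tfrac12\|S-T\|^2\le\tfrac12\|\theta\|^2\le2 .$$

Here we used $\langle S,T\rangle=\sum_iS_{ii}T_{ii}\ge0$, which holds because $S$ is upper triangular and $T$ is lower triangular.

Let $\hat\theta$ have the same kernel component as $\theta$ and satisfy $\mathcal J\hat\theta=\hat W$. Then $\|\hat\theta\|\le\sqrt3$. Gradient descent stays in $\theta+(\ker\mathcal J)^\perp$, where the Hessian of $\mathcal L\circ\mathcal J$ lies between $\mu I$ and $2\beta I$. Therefore $\|F(\theta)-\hat\theta\|\le\rho\|\theta-\hat\theta\|\le4\rho$. The claims follow from $\sqrt3+4\rho+\nu<2$ and $\|\mathcal J\|_2=\sqrt2$. $\square$

**Proof of (a).** Let $G=\nabla\mathcal L(W_t)$. By Lemma 3.1, the point $W_t-\beta^{-1}\mathcal P_{t+1}G$ lies in $\mathcal T_{t+1}$. Smoothness and Lemma A.1 give

$$\mathcal L(W_{t+1})\le\mathcal L(\hat W_{t+1})+\tfrac\beta2e^2\le\mathcal L(W_t)-\tfrac1{2\beta}\|\mathcal P_{t+1}G\|^2+\tfrac\beta2e^2 .$$

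Also $\|\mathcal P_tG\|\le\beta e$, since $\mathcal P_t\nabla\mathcal L(\hat W_t)=0$. Thus

$$\begin{aligned}\|\nabla\Psi(\mathbf A_t,\mathbf B_t)\|^2&=\|U_t^\top G\|^2+\|GV_t\|^2+\|B_{t+1}^\top G\|^2+\|GA_{t+1}^\top\|^2\\&\le2\beta^2e^2+4\|\mathcal P_{t+1}G\|^2 .\end{aligned}$$

Combining the two bounds proves (a). $\square$

**Proof of (b).** At a critical point of $\Psi$, the product $W$ satisfies $\langle\nabla\mathcal L(W),W\rangle=0$. Convexity then gives $\mathcal L_{\rm loc}\le\mathcal L(0)<\infty$. By Sard's theorem, we can choose

$$\mathcal L_{\rm loc}<b'<b<\mathcal L_{\rm loc}+\delta$$

with $b$ a regular value of $\Psi$.

**Step 1: the loss cannot cross $b$ upward.** The factors $(\mathbf A_t,\mathbf B_t)$ lie in a fixed compact set. On this set, there is $a>0$ such that $\|\nabla\Psi\|\ge a$ whenever $|\Psi-b|\le a$. Take $\nu$ and $\rho$ small enough that

$$\beta e^2\le\min\{a,\;a^2/(8\beta),\;b-b'\}.$$

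Part (a) then shows that $\mathcal L(W_t)<b$ implies $\mathcal L(W_{t+1})<b$.

**Step 2: the loss eventually falls below $b$.** Define $f(U,V)=\min_{\mathcal T(U,V)}\mathcal L$ and $f_t=f(U_t,V_t)$. The function $f$ is continuous and at most $\mathcal L(0)$.

Suppose that $(U,V)$ locally minimizes $f$, with inner minimizer $UA+BV^\top$. All rank-$2r$ factors near $[U\;B]$ and $[A^\top\;V]^\top$ have their product in some $\mathcal T(U',V')$ with $(U',V')$ near $(U,V)$. These factors therefore locally minimize $\Psi$, and $f(U,V)\le\mathcal L_{\rm loc}$. Consequently, every pair $(U,V)$ has arbitrarily close pairs $(U',V')$ with

$$f(U',V')<\max\{f(U,V),b'\}.$$

Consider the compact set of QR data $(U,S,V,T)$ for which $\theta=(TV^\top,US)$ has norm at most $2$. For each datum, choose $(U',V')$ as above and a small $\kappa>0$ so that

$$\theta'=\big((T+\kappa I)V'^\top,\;U'(S+\kappa I)\big)$$

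is within $\nu/2$ of $\theta$. The factors of $\theta'$ have full rank, so QR decomposition is continuous there. The strict inequality thus persists, with a positive margin, for all parameters in a ball around $\theta'$ and all data in a neighborhood of the given datum.

A finite subcover yields $\omega,p>0$, independent of $k$, with the following property. For every datum, with probability at least $p$, the bases of $\theta+\xi$ have $f$-value at most $\max\{f(U,V),b'\}-\omega$.

Apply this to the QR data of $F(\theta_t)$. Lemmas 3.1 and A.1 give $f(U,V)\le\mathcal L(\mathcal J_tF(\theta_t))\le f_t+18\beta\rho^2$. If $18\beta\rho^2\le\omega/2$, then, given the past,

$$f_{t+1}\le\max\{f_t,b'\}-\omega/2$$

holds with probability at least $p$. A run of a fixed number of such phases gives $f_t<b'$, and such a run occurs almost surely. At that time, $\mathcal L(W_t)\le f_t+\beta e^2/2<b$. Step 1 completes the proof. $\square$

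## B Proof of Theorem 3.3

We first compute the phase map. A gradient step changes the residual $Y=M-\mathcal J\theta$ to $Y-\eta(UU^\top Y+YVV^\top)$. Define

$$N=U^\top MV,\qquad\rho_2=(1-2\eta)^k\le\rho,\qquad\gamma=1-\rho,\qquad\gamma'=\tfrac12(1-\rho_2)\in(0,\tfrac12].$$

Summing the geometric series in each block shows that $F(\theta)=(A_+,B_+)$, where

$$\begin{aligned}B_+&=B+\gamma(I-UU^\top)MV+\gamma'U(N-S-T),\\A_+&=A+\gamma U^\top M(I-VV^\top)+\gamma'(N-S-T)V^\top.\end{aligned}\tag{1}$$

We linearize at $\theta_*$ in the singular bases of $M$. The leading $r\times r$ blocks of the factors decouple from their other entries.

**Step 1: the other entries.** For $i\le r<j$, differentiating the QR decompositions gives $\delta U_{ji}=2\,\delta B_{ji}/\sigma_i$ and $\delta V_{ji}=2\,\delta A_{ij}/\sigma_i$. By (1),

$$(\delta B_+)_{ji}=\delta B_{ji}+\gamma(\sigma_j\,\delta V_{ji}-\sigma_i\,\delta U_{ji}),$$

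and symmetrically for $\delta A_{ij}$. The resulting eigenvalues are

$$1-2\gamma\,(1\pm\sigma_j/\sigma_i).\tag{2}$$

If $j>\min(m,n)$, only one of the two entries exists, and its eigenvalue is $1-2\gamma$. All these numbers are below $1$. The smallest is $1-2\gamma(1+\sigma_{r+1}/\sigma_r)$. It is above $-1$ when $\rho>\rho_*$ and below $-1$ when $\rho<\rho_*$.

**Step 2: the leading blocks.** Let $(a,b)$ perturb the leading blocks of $(A,B)$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The bases change by skew-symmetric matrices with

$$(\Omega_U)_{ji}=2b_{ji}/\sigma_i,\qquad(\Omega_V)_{ji}=2a_{ij}/\sigma_i\qquad(i<j\le r).$$

The refreshed update changes by $\mathcal D(a,b)=a+b+\frac12\Omega_U\Sigma+\frac12\Sigma\Omega_V^\top$. The linearized phase map is

$$(a,b)\mapsto(a,b)-\gamma'\big(\mathcal D(a,b),\mathcal D(a,b)\big).$$

On the invariant subspace $\{(w,w)\}$, we have $\mathcal D_{ii}=2w_{ii}$ and, for $i<j$,

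$$\mathcal D_{ij}=3w_{ij}-\frac{\sigma_j}{\sigma_i}w_{ji},\qquad\mathcal D_{ji}=3w_{ji}-\frac{\sigma_j}{\sigma_i}w_{ij}.$$

The eigenvalues of the phase map on this subspace are $1-2\gamma'$ and $1-\gamma'(3\pm\sigma_j/\sigma_i)$. They lie in $(-1,1)$. The same formulas show that $\mathcal D$ is onto and that $\ker\mathcal D$ is a complementary subspace. On that kernel, the linearization is the identity.

By the implicit function theorem, the factors that are supported on the leading blocks and represent $M_r$ form a manifold near $\theta_*$, with tangent space $\ker\mathcal D$. By (1), it consists of fixed points. If $\rho>\rho_*$, all transverse eigenvalues lie inside the unit disk. This manifold is then an attracting center manifold, and every nearby orbit converges linearly to one of its points. If $\rho<\rho_*$, the smallest eigenvalue in (2) gives instability. $\square$

## C Details and Proof of Theorem 3.4

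We show that a phase with little progress is either close to $M_{2r}$ or misses a leading singular direction. We then show that a direction is unlikely to stay missing for long.

All $O(\cdot)$ constants are absolute. We choose $c_0$ small, then $C_1$ large, then $c$ small, and finally $C$ large. Set

$$h=c_0g^4,\qquad\nu=\varepsilon^{3/4},\qquad e=6\rho+2\nu,\qquad\tau=\lceil C_1g^{-4}\ell\rceil .$$

The hypotheses of the theorem ensure that

$$10\tau e^2\le h^2.\tag{3}$$

We also use $2rg\le\sigma_1\le1$ and $\sigma_j\ge g$ for $j\le2r$.

Define

$$\Delta_t=\hat W_{t+1}-W_t=\mathcal P_{t+1}(M-W_t),\qquad D_t=\|M-W_t\|^2-\|M-M_{2r}\|^2 .$$

Lemma 3.1 and the Pythagorean theorem give

$$D_{t+1}=D_t-\|\Delta_t\|^2+\|W_{t+1}-\hat W_{t+1}\|^2.\tag{4}$$

We also have

$$g\|W_t-M_{2r}\|^2\le D_t\le2\|W_t-M_{2r}\|^2.\tag{5}$$

To see this, put $R=M-M_{2r}$, so that $D_t=\|W_t-M_{2r}\|^2-2\langle R,W_t\rangle$. By the Eckart–Young theorem, $M_{2r}$ is a best rank-$2r$ approximation of both matrices $M_{2r}\pm R/(1-g)$. Comparing it with $W_t$ gives $2|\langle R,W_t\rangle|\le(1-g)\|W_t-M_{2r}\|^2$, which proves (5).

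**Definition C.1.** Phase $t$ is *quiet* if $\|\theta_t\|\le2$, $\|\theta_{t+1}-F(\theta_t)\|\le\nu$, and $\|\Delta_t\|\le h$.

Two consecutive quiet phases satisfy $\|W_{t+1}-W_t\|\le2h$.

A sans-serif letter denotes the symmetric dilation, as in $\mathsf M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. For $j\le2r$, the unit vector $\psi_j=(u_j;v_j)/\sqrt2$ is an eigenvector of $\mathsf M$. Its eigenvalue $\sigma_j$ is simple and at distance at least $g$ from all other eigenvalues.

**Lemma C.2 (Quiet phases).** *Let phase $t$ be quiet. Put $W=W_t$, $Y=M-W$, and $s=2(e+\|\Delta_t\|)\le4h$. Each $j\le2r$ is either* missing, *meaning $|\mathsf W\psi_j|\le6s/g$, or* present, *meaning $|\mathsf Y\psi_j|\le6s/g$. Moreover:*

*(a) If every $j\le2r$ is present, then $\|W-M_{2r}\|\le18s/g^2$.*

*(b) If $j$ is missing, then every eigenvalue of $\mathsf W$ is at distance at least $g/2$ from $\sigma_j$, and fewer than $2r$ eigenvalues exceed $\sigma_j$.*

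*Proof.* We have $W^\top Y=A_{t+1}^\top U_t^\top Y+V_tB_{t+1}^\top Y$. Since $\|\mathcal P_tY\|\le e$ and $\mathcal P_{t+1}Y=\Delta_t$, this matrix has norm at most $s$. The same holds for $WY^\top$. Hence $\|\mathsf W\mathsf Y\|_2\le s$ and $\|\mathsf M\mathsf W-\mathsf W\mathsf M\|_2\le2s$.

Write $\sigma=\sigma_j$, $\psi=\psi_j$, and $\mathsf W\psi=w\psi+\psi'$ with $\psi'\perp\psi$. Applying the commutator to $\psi$ gives $|\psi'|\le2s/g$. Also,

$$\langle\mathsf W\psi,\mathsf Y\psi\rangle=w(\sigma-w)-|\psi'|^2,$$

so $|w(\sigma-w)|\le2s$. One of $|w|$ and $|\sigma-w|$ is at least $g/2$, so the other is at most $4s/g$. This proves the dichotomy.

For (a), use the singular bases of $M$. The first $2r$ rows and columns of $Y$ have total squared norm at most $2r\cdot72s^2/g^2\le b^2$, where $b=9s/g^{3/2}\le g/2$. The leading $2r\times2r$ block $W_{11}$ therefore has least singular value at least $g/2$. Since $\operatorname{rank}W\le2r$, the trailing block equals $W_{21}W_{11}^{-1}W_{12}$ and has norm at most $2b^2/g\le b$. Thus $\|W-M_{2r}\|\le2b$.

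For (b), suppose that $\mathsf W\phi=\lambda\phi$ with $|\phi|=1$ and $|\lambda-\sigma|<g/2$. Then

$$|(\mathsf M-\lambda I)\phi|=|\mathsf Y\mathsf W\phi|/\lambda\le2s/g .$$

The component of $\phi$ orthogonal to $\psi$ therefore has norm at most $4s/g^2$. The other component has norm $|\phi^\top\mathsf W\psi|/\lambda\le12s/g^2$. This contradicts $|\phi|=1$.

Finally, if $2r$ eigenvalues exceeded $\sigma$, then $\sigma_{2r}(W)\ge\sigma+g/2$. Since $M^\top M\succeq W^\top W-2sI$, this would give $\sigma_{2r}(M)>\sigma_j$, which is impossible. $\square$

We next rewrite the dynamics in dilated form. Set

$$X=\begin{pmatrix}0&B\\A^\top&0\end{pmatrix}=ZK,\qquad Z=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad K=\begin{pmatrix}0&S\\T^\top&0\end{pmatrix},$$

and identify $X$ with $\theta$. With $\mathsf N=Z^\top\mathsf MZ$, Equation (1) becomes

$$F(X)=\gamma\mathsf MZ+Z\Gamma,\qquad\Gamma=K-\gamma\mathsf N+\gamma'(\mathsf N-K-K^\top).\tag{6}$$

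We also have $\mathsf W_t=Z_tX_{t+1}^\top+X_{t+1}Z_t^\top$. Fix $j\le2r$ and drop this index from $\sigma,u,v,\psi$. Define the symmetric $2r\times2r$ matrices

$$H(\mathsf W,Z)=Z^\top\mathsf W(I-ZZ^\top)\mathsf WZ+\sigma Z^\top\mathsf WZ-\sigma^2I,\qquad H_t=H(\mathsf W_t,Z_t).$$

In a quiet phase, $\|H_t\|_2=O(1)$.

**Lemma C.3 (Lyapunov inequality).** *Let phases $t$ and $t+1$ be quiet, and let $j$ be missing in phase $t$. Then $\lambda_{\min}(H_t)\le-g^2/2$. If $y,y_+,\omega\in\mathbb R^{2r}$ satisfy*

$$K_{t+1}^\top y_+=(\gamma\sigma I+\Gamma_t^\top)y+\omega,\tag{7}$$

*then*

$$y_+^\top H_{t+1}y_+\le y^\top H_ty-\frac{g^4}{200}\big(|y|^2+|y_+|^2\big)+4|\omega|^2.\tag{8}$$

*Proof.* Write $Z=Z_t$, $Z_+=Z_{t+1}$, and $K=K_{t+1}$, so that $\mathsf W=\mathsf W_t=ZK^\top Z_+^\top+Z_+KZ^\top$.

The compression of $\mathsf W$ to the orthogonal complement of the range of $Z$ vanishes. Thus $H_t/\sigma$ is the Schur complement of a block $-\sigma I$ in $\mathsf W-\sigma I$. By Lemma C.2(b) and additivity of inertia, $H_t$ is invertible and has a negative eigenvalue. The identity $\sigma H_t^{-1}=Z^\top(\mathsf W-\sigma I)^{-1}Z$ gives $\|H_t^{-1}\|_2\le2/g^2$. This proves the first claim.

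For the second claim, define

$$\pi=ZK^\top y_++Z_+Ky,\qquad\alpha=Z^\top\pi-\sigma y,\qquad\alpha_+=Z_+^\top\pi-\sigma y_+ .$$

Direct substitution gives

$$(I-ZZ^\top)\pi=(I-ZZ^\top)\mathsf WZy,\qquad y^\top Z^\top\pi=y_+^\top Ky+\tfrac12y^\top Z^\top\mathsf WZy .$$

Expanding $|\alpha|^2$ now yields the first equality in

$$y^\top H_ty+|\alpha|^2=|\pi|^2-2\sigma y_+^\top Ky=y_+^\top H(\mathsf W,Z_+)y_++|\alpha_+|^2.\tag{9}$$

The second follows by exchanging $(Z,y,K)$ with $(Z_+,y_+,K^\top)$.

Next, $(\mathsf W-\sigma I)\pi=ZK^\top\alpha_++Z_+K\alpha$. Since $\|K\|_2\le2$, we obtain $|\pi|\le4g^{-1}(|\alpha|+|\alpha_+|)$. Together with $\sigma|y|\le|\pi|+|\alpha|$ and $\sigma|y_+|\le|\pi|+|\alpha_+|$, this gives

$$|y|^2+|y_+|^2\le100g^{-4}\big(|\alpha|^2+|\alpha_+|^2\big).$$

Hence (9) implies

$$y_+^\top H(\mathsf W,Z_+)y_+\le y^\top H_ty-\frac{g^4}{100}\big(|y|^2+|y_+|^2\big)+2|\alpha|^2 .$$

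By (6) and (7),

$$\alpha=\omega+(\gamma\mathsf N_t+\Gamma_t+\Gamma_t^\top-\rho\sigma I)y+O(\nu|y|).$$

Here $\gamma\mathsf N_t+\Gamma_t+\Gamma_t^\top=(\rho-\rho_2)\mathsf N_t+\rho_2(K_t+K_t^\top)$. Thus $2|\alpha|^2\le4|\omega|^2+O(e^2)|y|^2$. Finally, $\|H_{t+1}-H(\mathsf W,Z_+)\|_2=O(h)$. For small $c_0$, both errors are absorbed by the negative term, which proves (8). $\square$

**Lemma C.4 (Escape).** *Fix $j\le2r$ and a block of $4\tau$ consecutive phases. The probability that all of them are quiet with $j$ missing is $O(\tau g^{-8}\sqrt\varepsilon)$.*

*Proof.* Number the phases $0,\dots,4\tau-1$, and call the event $\mathcal E$.

**Step 1: on $\mathcal E$, the bases become nearly orthogonal to $\psi$.** Let $z_t=Z_t^\top\psi$, so that $X_t^\top\psi=K_t^\top z_t$. By (6), the pair $(z_t,z_{t+1})$ satisfies (7) with $|\omega|\le\nu$. Put $q_t=z_t^\top H_tz_t$. Since $|q_t|=O(|z_t|^2)=O(1)$, Equation (8) gives

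$$q_{t+1}\le q_t-\frac{g^4}{200}|z_t|^2+4\nu^2\le q_t-a|q_t|+4\nu^2,\tag{10}$$

where $a$ is a small absolute constant times $g^4$. Iterating forward and backward yields

$$(1+a)^{-(4\tau-1-t)}q_{4\tau-1}-\frac{4\nu^2}a\le q_t\le(1-a)^tq_0+\frac{4\nu^2}a .$$

For large $C_1$, it follows that $|q_t|=O(\nu^2/g^4)$ when $\tau\le t\le3\tau-1$. The first inequality in (10) then gives

$$|z_t|\le\lambda\qquad(\tau\le t\le2\tau+1),\tag{11}$$

where $\lambda$ is an absolute constant times $\nu/g^4$. Our assumption on $\varepsilon$ ensures $\lambda\le h$.

Let $\mathcal E'$ be the set of paths $(X_\tau,\dots,X_{2\tau+2})$ on which (11) holds and phases $\tau,\dots,2\tau+1$ are quiet with $j$ missing. We have shown that $\mathcal E$ implies $\mathcal E'$.

**Step 2: we decouple the missing direction.** Let $\Pi=\operatorname{diag}(I-uu^\top,I-vv^\top)$, which commutes with $\mathsf M$. Use the coordinates

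$$\bar X=\Pi X,\qquad\zeta=X^\top\psi .$$

They determine $X$. The noise has independent components in these coordinates, and its $\zeta$-component is $N(0,\frac{\varepsilon^2}2I_{2r})$.

After any noisy step, $\bar X$ has full column rank almost surely, since $m-1,n-1\ge r$. We discard the exceptional paths. Let $\bar Z,\bar K,\bar{\mathsf N},\bar\Gamma$ be the matrices associated with $\bar X$, and put $\bar z=\bar K^{-\top}\zeta$. Define

$$F^0(\bar X,\zeta)=\big(\gamma\mathsf M\bar Z+\bar Z\bar\Gamma,\;\;(\gamma\sigma I+\bar\Gamma^\top)\bar z\big).$$

In the same coordinates, the true map is

$$F(X)=\big(\gamma\mathsf M\Pi Z+\Pi Z\Gamma,\;\;(\gamma\sigma I+\Gamma^\top)z\big).$$

We compare these maps when $\|X\|\le2$ and $|z|\le\lambda$. Put $x=U^\top u$, so that $|x|^2\le2\lambda^2$. We have $(I-uu^\top)U=\bar U\Lambda_U$, where $\Lambda_U=\bar SS^{-1}$ is upper triangular with positive diagonal. Moreover, $\Lambda_U^\top\Lambda_U=I-xx^\top$. Using $1-b\le-\log b$, we obtain

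$$\|\Lambda_U-I\|^2=2\sum_i\big(1-(\Lambda_U)_{ii}\big)-|x|^2\le-\log(1-|x|^2)-|x|^2\le|x|^4 .$$

This bound does not depend on the conditioning of $B$. The same argument applies to $V$. Thus $\Lambda=\operatorname{diag}(\Lambda_U,\Lambda_V)$ satisfies $\|\Lambda-I\|=O(\lambda^2)$, and

$$\Pi Z=\bar Z\Lambda,\qquad\bar K=\Lambda K,\qquad z=\Lambda^\top\bar z,\qquad\|\mathsf N-\Lambda^\top\bar{\mathsf N}\Lambda\|\le2\lambda^2 .$$

Consequently,

$$\|K-\bar K\|+\|\Gamma-\bar\Gamma\|+|z-\bar z|+\|F(X)-F^0(X)\|=O(\lambda^2).\tag{12}$$

Let $\mathbb P^0$ be the law of the chain that uses $F^0$ in place of $F$ from time $\tau$ onward. We keep the same set of paths $\mathcal E'$. Two Gaussians with covariance $\varepsilon^2I$ and means at distance $O(\lambda^2)$ have total variation distance $O(\lambda^2/\varepsilon)$. Couple the two chains step by step until they disagree or violate $\|X\|\le2$ or $|z|\le\lambda$. This gives

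$$\mathbb P(\mathcal E')\le\mathbb P^0(\mathcal E')+O(\tau\lambda^2/\varepsilon).\tag{13}$$

**Step 3: the decoupled direction expands.** Under $\mathbb P^0$, the path $(\bar X_t)$ evolves independently of the $\zeta$-components $\omega_t$ of the subsequent noise. Moreover,

$$\bar z_{t+1}=\Phi_t\bar z_t+\bar K_{t+1}^{-\top}\omega_{t+1},\qquad\Phi_t=\bar K_{t+1}^{-\top}(\gamma\sigma I+\bar\Gamma_t^\top).$$

The product $\Phi=\Phi_{2\tau}\cdots\Phi_{\tau+1}$ depends only on $(\bar X_t)$.

Consider a path in $\mathcal E'$. By Lemma C.3, there is a unit vector $y_{\tau+1}$ with $y_{\tau+1}^\top H_{\tau+1}y_{\tau+1}\le-g^2/2$. Set $y_{t+1}=\Phi_ty_t$ and $p_t=y_t^\top H_ty_t$. By (12), these vectors satisfy (7) with $|\omega|=O(\lambda^2)(|y_t|+|y_{t+1}|)$. Absorbing this error in (8) gives $p_{t+1}\le p_t-\frac a2|p_t|$. Hence

$$|p_{2\tau+1}|\ge(1+a/2)^\tau g^2/2 .$$

For large $C_1$, this forces $\|\Phi\|_2\ge1/\varepsilon$. Since $\|\bar K_{\tau+1}\|_2\le2$, every path in $\mathcal E'$ satisfies

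$$\|\Phi\bar K_{\tau+1}^{-\top}\|_2\ge\frac1{2\varepsilon}\qquad\text{and}\qquad|\bar z_{2\tau+1}|\le2\lambda .$$

Now condition on $X_\tau$ and the path $(\bar X_t)$. They determine whether the first inequality holds. If it does, $\bar z_{2\tau+1}$ is conditionally Gaussian with variance at least $1/8$ in some direction. The second inequality then has conditional probability $O(\lambda)$. Thus $\mathbb P^0(\mathcal E')=O(\lambda)$, and (13) proves the lemma. $\square$

Finally, we combine the lemmas.

**Proof of Theorem 3.4.** Divide the first $4\tau J$ phases into $J=\lceil3/h^2\rceil$ blocks of length $4\tau$. We have $4\tau J=O(g^{-12}\ell)$, which is less than $\varepsilon^{-1/8}$ for large $C$.

By Markov's inequality, $\mathbb P(\|\xi_t\|>\nu)\le d\sqrt\varepsilon$. Exclude this event for every $t\le\varepsilon^{-1/8}+2$. Also exclude the event of Lemma C.4 for every block and every $j\le2r$. The total excluded probability is

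$$O\big(d\varepsilon^{3/8}+g^{-21}\ell\sqrt\varepsilon\big)\le\varepsilon^{1/4}.$$

On the remaining event, Lemma A.1 applies throughout the time range of the theorem.

**Step 1: some iterate is close to $M_{2r}$.** Since $D_0\le1+e^2$, Equations (3) and (4) give

$$\sum_{t<4\tau J}\|\Delta_t\|^2\le1+e^2+4\tau Je^2<Jh^2 .$$

Hence some block is entirely quiet. Within it, $|\mathsf W_t\psi_j|$ is always either at most $24h/g$ or at least $g-24h/g$, and it changes by at most $2h$ per phase. An index that is missing once is therefore missing throughout the block, which we have excluded. All indices are thus present. Lemma C.2(a) and (5) give

$$D_t\le2(72h/g^2)^2\le g^3/16 .$$

**Step 2: the error then contracts.** Suppose that $D_t\le g^3/16$. By (5), $\|W_t-M_{2r}\|\le g/4$, so $|\mathsf W_t\psi_j|\ge3g/4$ for every $j\le2r$.

If phase $t$ is quiet, then no index is missing. Lemma C.2(a) and (5) give $D_t=O(g^{-4})(e^2+\|\Delta_t\|^2)$. If phase $t$ is not quiet, then $\|\Delta_t\|^2>h^2\ge h^2D_t$. In both cases, $\|\Delta_t\|^2\ge h^2D_t-e^2$. Equation (4) yields

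$$D_{t+1}\le(1-h^2)D_t+2e^2 .$$

By (3), $2e^2\le h^2g^3/16$, so the condition $D_t\le g^3/16$ persists. After $\lceil2\ell/h^2\rceil$ further phases, we have $D_t\le\varepsilon^2+2e^2/h^2$, and this bound remains valid up to time $\varepsilon^{-1/8}$. Applying (5) once more gives

$$\|W_t-M_{2r}\|=O(g^{-9/2}e)\le Cg^{-5}\big(\rho+\varepsilon^{3/4}\big).\qquad\square$$
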